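# Critical Trend Growth in Nonlinear Blind Source Separation of Gaussian Autoregressive Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Identifiability results for nonlinear blind source separation assume that the distribution of the data is known, but spatio-temporal data usually provide one realization. We determine what one infinitely long realization identifies when the sources have a growing trend. The sources are uniformly stable Gaussian autoregressive processes with nonvanishing local correlation. They are observed without noise at finitely many sites through a diffeomorphism, and their trend grows regularly in a fixed direction. We give necessary and sufficient conditions for the permutation, scale and location indeterminacies to be asymptotically constant in time. In an example with trend $t^\alpha$ and slowly crossing autoregressive coefficients, these conditions are $\alpha\le 2/3$, $\alpha<1/2$ and $\alpha<1/4$, respectively. For every $\alpha\in(2/3,1]$ and odd number $P\ge3$ of sources, we also construct a latent model that is identifiable in the usual sense but defeats every estimator: some smooth mixing function holds its limiting mean correlation coefficient at or below $1/P$, even if all latent parameters are known.

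## 1 Introduction

Multivariate spatio-temporal data consist of vectors $x(s,t)\in\mathbb R^S$ recorded at sites $s$ and times $t$. Nonlinear blind source separation (BSS) represents them as

$$x(s,t)=f(z(s,t)),\tag{1}$$

where $f$ is an unknown mixing function and $z_1,\dots,z_P$ are independent latent fields. The representation can be made identifiable by nonstationarity or auxiliary variables [2, 4], by temporal dependence [3], or by more general latent structure [5, 6]. These results compare models with exactly the same distribution. Consistent estimation from a time series has been obtained under ergodicity-type assumptions [7].

Sipilä, Nordhausen and Taskinen [1] introduced the identifiable autoregressive variational autoencoder (iVAEar) for sources of the form

$$z_i(s,t)=\mu_i(s,t)+y_i(s,t),\qquad y_i(s,t)=\sum_{r=1}^R\gamma_{i,r}(s,t)\,y_i(s,t-r)+\omega_i(s,t).\tag{2}$$

For Gaussian innovations, their Proposition 3 identifies the sources up to permutation, scale and location under a rank condition on the parameters. Their Theorem 3 asserts recovery in the limit of infinite data. Neither result limits the growth of the trend $\mu$, whose variation can even help the rank condition. Yet their simulations, which fit one realization at a time, show that a trend makes every method worse.

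In this paper, we ask how far these guarantees extend when more data means a longer record at the same sites. A growing trend carries the process through the latent space. The mixing function must then be learned piece by piece, and the pieces must be fitted together. We find exactly when this fails for the location, for the scale and for the permutation. We know of no earlier thresholds of this kind in nonlinear BSS.

Several ideas come from earlier work. The use of equivalence and singularity of measures goes back to Kakutani [8] and is standard in spatial statistics [9, 10]. Hermite expansions single out linear functions of correlated Gaussian vectors in [11–14]. In particular, [14] proves a stability bound in terms of an alignment loss when all sources share one correlation. We need a linear bound in Hellinger distance for unequal, unknown correlations, and obtain it by expanding the square root of the density. Comparing local affine approximations on neighbouring cells follows the use of geometric rigidity in elasticity [15], which was brought to representation learning in [16].

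Section 2 gives the model and the identifiability criteria, and Section 3 relates them to likelihood estimation. Section 4 presents the example and the lower bound, and Section 5 concludes. Lemmas and proofs are in Appendices A and B.

## 2 Autoregressive latent component model and single-realization identifiability

Let $\mathcal S$ be a set of $n\ge1$ sites and let $t=1,2,\dots$. A *model* is given by (1) and (2), with $y=0$ for $t\le0$. The vectors $(\omega_i(s,t))_{s\in\mathcal S}\sim N(0,\Omega_{i,t})$ are independent over $i$ and $t$, so they may be spatially correlated. The mixing function is a $C^1$ diffeomorphism of $\mathbb R^P$ onto a fixed submanifold $\mathcal X\subset\mathbb R^S$. We write $\mathbb P$ for the law of the whole realization and $|\cdot|$ for the Euclidean or Frobenius norm.

**Definition 1.** A model is *regular* if $\sup_{i,s,t}\sum_r|\gamma_{i,r}(s,t)|<1$ and the eigenvalues of all $\Omega_{i,t}$ lie in a compact subset of $(0,\infty)$. A *competitor* of the true model is a regular model whose law $\tilde{\mathbb P}$ is not singular with respect to $\mathbb P$. Its sources are $\tilde z=\tilde f^{-1}(x)=h(z)$, where $h=\tilde f^{-1}\circ f$.

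Competitors are the regular models that cannot be told from the truth without error, even from the whole realization. They may have any trend and any autoregressive (AR) order. For the true model we use the following assumptions.

**(A1)** The model is regular.

**(A2)** There is $c>0$ such that, for each $t\ge2$, two distinct points $p,p'\in\mathcal S\times\{t-1,t\}$ satisfy $|\mathrm{Cor}(z_i(p),z_i(p'))|\ge c$ for all $i$.

**(A3)** The trend is $\mu(s,t)=\tau_tb+O(1)$, where $b\neq0$ and $1\le\tau_t\uparrow\infty$. The time segments $\mathcal T_k=\{t:k\le\tau_t<k+1\}$, $k\ge1$, have sizes $m_k\ge1$ with $m_{k+1}\asymp m_k$.

Either temporal or spatial correlation can provide (A2). In (A3), $m_k$ is the time that the trend needs to advance by one unit. We write $k(t)$ for the index of the segment containing $t$.

When the trend is bounded, one realization removes the nonlinearity completely.

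**Proposition 1.** *If (A1) and (A2) hold and $\mu$ is bounded, then $h$ is affine for every competitor.*

Under (A1) and (A3) this conclusion is always false, because each bounded region is visited only finitely often (apply Lemma 6 with a single nonzero matrix $E_2=\varepsilon I$). We therefore ask for identifiability only asymptotically along the data.

**Definition 2.** The *permutation is persistent* if for every competitor there are a signed permutation matrix $\Pi$, positive diagonal matrices $\Lambda_t$ and vectors $d_t$, all nonrandom, such that

$$\tilde z(s,t)-\Pi\Lambda_tz(s,t)-d_t\to0\quad\text{in }\mathbb P\text{-probability, for all }s.\tag{3}$$

The *scale is persistent* if, in addition, $\Lambda_t$ can always be taken constant. The *location is persistent* if both $\Lambda_t$ and $d_t$ can always be taken constant.

Persistence of the location is the asymptotic form of Proposition 3 of [1]. Persistence of the permutation only asks that each estimated component eventually follows one source, with one sign.

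The difference between sources $i\ne j$ on a segment is measured by

$$G_k^{ij}=\sum_{t\in\mathcal T_k}\sum_{s,r}\big(\gamma_{i,r}(s,t)-\gamma_{j,r}(s,t)\big)^2+\min_{c\in\mathbb R}\sum_{t\in\mathcal T_k\cup\mathcal T_{k+1}}|\Omega_{i,t}-c\,\Omega_{j,t}|^2.\tag{4}$$

It accounts for different AR coefficients, different spatial correlations and a changing variance ratio. The first theorem says that every competitor is asymptotically affine on each segment, and it limits how fast the affine map can change. We write $\Delta A_k=A_{k+1}-A_k$.

**Theorem 1.** *Assume (A1)–(A3). For every competitor there are vectors $a_k$ and matrices $A_k$, bounded together with their inverses, such that*

$$\tilde z(s,t)-A_{k(t)}z(s,t)-a_{k(t)}\to0$$

*in $\mathbb P$-probability. They satisfy*

$$\sum_km_k\big(|\Delta A_k|^2+|k\,\Delta A_k\,b+\Delta a_k|^2\big)<\infty,\tag{5}$$

$$\sum_kG_k^{ij}\big((A_k)_{\ell i}(A_k^{-1})_{j\ell}\big)^2<\infty\quad\text{for all }\ell\text{ and all }i\ne j.\tag{6}$$

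Rotating two sources into each other during segments $k,\dots,l$ thus has two costs. A slow rotation is revealed by the difference between the sources, and a fast one by its nonlinearity. Their sum is measured by

$$W^{ij}(k,l)=\sum_{q=k}^lG^{ij}_q+\Big(\sum_{q=k}^l\frac1{m_q}\Big)^{-1}.$$

The main theorem shows that there are no other costs.

**Theorem 2.** *Assume (A1)–(A3).*

*(i) The permutation is persistent if and only if, for all $i\ne j$,*

$$\sum_kG_k^{ij}=\infty\quad\text{and}\quad\liminf_{k\to\infty}\ \inf_{l\ge k}W^{ij}(k,l)>0.\tag{7}$$

*(ii) The scale is persistent if and only if (7) holds and $\sum_k1/m_k<\infty$.*

*(iii) The location is persistent if and only if (7) holds and $\sum_kk^2/m_k<\infty$.*

*Necessity does not require (A2). Whenever a condition fails, a competitor witnessing the failure can be chosen with $h$ smooth and with $\sup|Dh-I|$ and $\mathrm{KL}(\mathbb P\|\tilde{\mathbb P})$ arbitrarily small.*

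For $\tau_t=t^\alpha$ with $0<\alpha\le1$ we have $m_k\asymp k^{1/\alpha-1}$, which gives the following.

**Corollary 1.** *Assume (A1) and (A3) with $\tau_t=t^\alpha$, $0<\alpha\le1$. The location is not persistent if $\alpha\ge1/4$, and the scale is not persistent if $\alpha\ge1/2$. Under (A2) and (7), each is persistent below its threshold.*

No nonstationarity of the variances or AR coefficients within (A1) can raise these two thresholds. The rank condition of [1] cannot raise them either. It concerns finitely many auxiliary values, whereas the criteria of Theorem 2 do not depend on any finite part of the record. The linear-plus-cyclical trend simulated in [1], continued in time, has $\alpha=1$.

## 3 Consequences for likelihood estimation

The consistency argument of [1] reduces iVAEar to maximum likelihood. The next result, a version of Doob's consistency argument, shows that competitors are what a likelihood method has to contend with.

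**Proposition 2.** *Consider a countable family of regular models that contains the true model. Give its members positive weights summing to one, and let $\hat M_T$ maximize the product of weight and likelihood of the data up to time $T$. Almost surely, there is a finite set of competitors that contains $\hat M_T$ for all large $T$.*

When the assumptions and one of the criteria of Theorem 2 hold, every model that is selected infinitely often therefore recovers the sources in the corresponding sense. When the criterion fails, a family of two models is already too large. By Pinsker's inequality, the two error probabilities of any rule choosing between them can be forced to have a sum arbitrarily close to one.

## 4 An example with crossing autoregressive coefficients

The AR coefficients simulated in [1] oscillate and cross each other. We consider a slowly oscillating version of that situation.

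**Setting.** Let $P=2p+1\ge3$ and $R=1$, and let all $\Omega_{i,t}$ equal one positive definite matrix $\Omega$. Only the last source has a trend: $\mu(s,t)=t^\alpha e_P$ with $0<\alpha\le1$. Choose $a>0$ and disjoint intervals $[\rho_l-a,\rho_l+a]\subset(0,1)$, $l=0,\dots,p$. For $0\le\beta<1$ put

$$\phi(t)=\int_1^tv^{\beta-1}dv,\qquad\gamma_{2l-1}(t)=\rho_l+a\sin\phi(t),\qquad\gamma_{2l}(t)=\rho_l-a\sin\phi(t)$$

for $l=1,\dots,p$, and let $\gamma_P=\rho_0$. Assumptions (A1)–(A3) hold.

**Proposition 3.** *In this setting, a regular model with $\tilde{\mathbb P}=\mathbb P$ has $h(z)=\Pi\Lambda z+d$, so the model is identifiable in the usual sense. The permutation is persistent if and only if $\alpha\le(2+\beta)/3$.*

For $\beta=0$, that is, for $\phi(t)=\log t$, there are four regimes.

| Trend exponent | Permutation persistent | Scale persistent | Location persistent |
|---|---|---|---|
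| $0<\alpha<1/4$ | yes | yes | yes |
| $1/4\le\alpha<1/2$ | yes | yes | no |
| $1/2\le\alpha\le2/3$ | yes | no | no |
| $2/3<\alpha\le1$ | no | no | no |

**Performance index.** An estimator maps the data up to time $T$ measurably to values $\hat z(s,t)\in\mathbb R^P$, $t\le T$. As in [1], the mean correlation coefficient $\mathrm{MCC}_T$ is the average absolute sample correlation between true and estimated components under the best matching. A constant component is given correlation zero.

**Theorem 3.** *In the setting above, let $\mathcal X=\mathbb R^P$, $0<\beta<1$ and $(2+\beta)/3<\alpha\le1$. Take any $\varepsilon>0$ and any sequence of estimators, which may use the true trend, AR coefficients and innovation covariances. There is a smooth volume-preserving diffeomorphism $f$ such that:*

*(i) the law $\mathbb P_f$ of the mixtures and the law $\mathbb P_{\mathrm{id}}$ of the unmixed sources satisfy $\mathrm{KL}(\mathbb P_f\|\mathbb P_{\mathrm{id}})\le\varepsilon$;*

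*(ii) $\mathbb P_f$-almost surely, the sample correlation of every estimated component with each of $z_1,\dots,z_{P-1}$ tends to zero. In particular,*

$$\limsup_{T\to\infty}\mathrm{MCC}_T\le1/P.$$

Every $\alpha\in(2/3,1]$ is covered by taking $\beta$ small. The value $1/P$ is optimal, because it is attained by ignoring the data and returning the known trend. The failure is not caused by a shortage of local data, since $m_k\to\infty$ when $\alpha<1$. The mixing function gives the latent space a slow half turn near selected crossings, and the data do not reveal which crossings were selected.

## 5 Conclusions and Discussion

For the Gaussian model under (A1)–(A3), we have found the exact extent to which the identifiability of [1] carries over to one long realization. The location, scale and permutation are lost at different rates of trend growth. In the example, faster growth makes estimation no better than a rule that uses no data.

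These results do not contradict identifiability from the distribution, or consistency from independent replicates of the field. They are asymptotic, and we do not claim that they explain the size of the losses simulated in [1]. Our positive results concern individual competitors and countable families. They give neither uniform rates nor guarantees for variational training. Observation noise, a growing number of sites and trends that change direction remain open.

## A Lemmas for Gaussian autoregressive models

Constants $c,C>0$ may change from line to line and depend on the models, but not on $t$ or $k$. The Hellinger distance between densities is $\|\sqrt p-\sqrt{\tilde p}\|_{L^2}$. It bounds the total variation distance. We use the subadditive quantity

$$[g]_{v,K}=\Big(\int_{|z-v|\le K}\min(|g(z)|,1)^2\,dz\Big)^{1/2}$$

and the diagonal matrices $\Gamma_r(s,t)=\mathrm{diag}_i\,\gamma_{i,r}(s,t)$ and $D_t(s,s')=\mathrm{diag}_i\,\Omega_{i,t}(s,s')$. We fix a smooth nondecreasing function $\zeta$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$.

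**Lemma 1.** *In a regular model, the covariances of $y$ decay exponentially in the time lag, uniformly in time. The covariance matrices of all finite collections of the $y_i(s,t)$, $t\ge1$, have eigenvalues in one compact subset of $(0,\infty)$.*

*Proof:* Let $q\in(0,1)$ bound $\sum_r|\gamma_{i,r}|$. By induction, the coefficient of $\omega_i(s,t')$ in $y_i(s,t)$ is at most $q^{(t-t')/R}$ in absolute value. This gives the decay. By the Schur test, the map $\omega\mapsto y$ and its banded inverse are bounded on $\ell^2$. This gives the eigenvalue bounds. ∎

**Lemma 2.** *Let two regular models have laws that are not mutually singular. For fixed $R$, let $\delta_t$ be the Hellinger distance between their laws for the data at times $t-R,\dots,t$. Then $\sum_t\delta_t^2<\infty$.*

*Proof:* Let $p_t,\tilde p_t$ be the two densities, and put

$$F_t=\frac{p_t-\tilde p_t}{p_t+\tilde p_t},\qquad J_t=\int\frac{(p_t-\tilde p_t)^2}{p_t+\tilde p_t}\ \ge\ \delta_t^2.$$

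Then $EF_t-\tilde EF_t=J_t=EF_t^2+\tilde EF_t^2$. The correlation between square-integrable functions of two jointly Gaussian vectors is at most their largest canonical correlation [17]. By Lemma 1, the correlation of $F_t$ and $F_{t'}$ therefore decays exponentially in $|t-t'|$ under both laws.

Thus $\sum_{t\le T}F_t$ has variance at most $C\sum_{t\le T}J_t$ under both laws, while its two means differ by $\sum_{t\le T}J_t$. If this sum diverged, Chebyshev's inequality would give tests with both errors tending to zero, and the laws would be singular. ∎

**Lemma 3.** *Let $(Z,Z')$ and $(\tilde Z,\tilde Z')$ be centred Gaussian vectors in $\mathbb R^P\times\mathbb R^P$, each consisting of $P$ independent coordinate pairs. Suppose that all variances lie in $[c,1/c]$ and that*

$$c\le|\mathrm{Cor}(Z_i,Z_i')|\le1-c,\qquad|\mathrm{Cor}(\tilde Z_i,\tilde Z_i')|\le1-c.$$

*Let $g,g'$ be $C^1$ diffeomorphisms of $\mathbb R^P$ such that the laws of $(g(Z),g'(Z'))$ and $(\tilde Z,\tilde Z')$ are within Hellinger distance $\delta$. Then there is a matrix $B$ with $|B|,|B^{-1}|\le C$ such that, for every $K$,*

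$$[g-B]_{0,K}+[g^{-1}-B^{-1}]_{0,K}\le C_K\delta.$$

*Here $C$ depends only on $c$ and $P$, and $C_K$ also on $K$.*

*Proof:* **Step 1.** Let $H_j$ be the orthonormal Hermite polynomials of the standard normal law. For $\kappa\in[0,1)$ and $\rho=2\kappa/(1+\kappa^2)$, Mehler's formula gives

$$\sum_{j\ge0}\kappa^jH_j(u)H_j(v)e^{-(u^2+v^2)/4}\ \propto\ \exp\Big(-\frac{u^2-2\rho uv+v^2}{4\sqrt{1-\rho^2}}\Big).$$

The right side is proportional to the square root of the bivariate normal density with correlation $\rho$ and variances $(1-\rho^2)^{-1/2}$. After sign changes and uniformly bounded diagonal rescalings, which we absorb into $g$ and $g'$, all coordinate pairs have this form. Call their parameters $\kappa_i$ and $\tilde\kappa_i$.

Let $\psi_0(\xi)^2$ be the standard normal density on $\mathbb R^P$. For multi-indices $\nu$, put

$$\psi_\nu=H_\nu\psi_0,\qquad\chi_\nu=|\det Dg|^{1/2}\,\psi_\nu\circ g,$$

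and define $\chi'_\nu$ from $g'$ in the same way. Each family is an orthonormal basis of $L^2(\mathbb R^P)$. Also $\psi_{e_i}=\xi_i\psi_0$ and $\chi_{e_i}=g_i\chi_0$.

The square roots of the densities of $(Z,Z')$ and $(g^{-1}(\tilde Z),g'^{-1}(\tilde Z'))$ are the kernels of the operators

$$U=\sum_\nu\lambda_\nu\,\psi_\nu\otimes\psi_\nu,\qquad\tilde U=\sum_\nu\tilde\lambda_\nu\,\chi_\nu\otimes\chi'_\nu,\qquad\lambda_\nu=\kappa^\nu\prod_i(1-\kappa_i^2)^{1/2},$$

with $\tilde\lambda_\nu$ defined likewise. They have Hilbert–Schmidt norm one and Hilbert–Schmidt distance at most $\delta$. Applying $UU^*-\tilde U\tilde U^*$ to $\chi_{\nu'}$, as in the Davis–Kahan argument [18], gives

$$\sum_\nu(\lambda_\nu^2-\tilde\lambda_{\nu'}^2)^2\langle\chi_{\nu'},\psi_\nu\rangle^2\le4\delta^2.\tag{8}$$

We will show that some orthogonal matrix $Q$ satisfies

$$\|\chi_0-\psi_0\|_{L^2}+\|g\chi_0-Q\xi\,\psi_0\|_{L^2}\le C\delta.\tag{9}$$

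The left side is bounded. It is therefore enough to take an arbitrary sequence of instances with $\delta\to0$ and prove the bound $O(\delta)$ along a subsequence.

**Step 2.** Pass to a subsequence with $\kappa\to\kappa_*\in(0,1)^P$ and $\tilde\kappa\to\tilde\kappa_*\in[0,1)^P$. By Weyl's inequality, the ordered singular values of $U$ and $\tilde U$ differ by at most $\delta$. Dividing by the largest one shows that the positive monomials $\kappa_*^\nu$ and $\tilde\kappa_*^\nu$ agree as multisets.

This multiset determines its positive generators. Indeed, after deleting the monomials in the $j$ largest generators, the largest remaining element is the next generator. After permuting coordinates we may thus assume $\tilde\kappa_*=\kappa_*$.

The limiting singular values accumulate only at zero, and $\lambda_\nu$ converges uniformly in $\nu$. By (8), for fixed $\nu'$ the function $\chi_{\nu'}$ is within $O(\delta)$ of the span of the finitely many $\psi_\nu$ with $\kappa_*^\nu=\kappa_*^{\nu'}$. Since $\chi_0$ and $\psi_0$ are positive unit vectors, $\chi_0=\psi_0+O(\delta)$ in $L^2$. For $\nu'=e_i$ we get

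$$g_i\chi_0=(\ell_i+q_i)\psi_0+O(\delta).$$

Here $\ell_i$ is a linear form in the $\xi_j$ with $\kappa_{*j}=\kappa_{*i}$. The polynomial $q_i$ collects the terms with $|\nu|\ge2$. It lies in a fixed finite-dimensional space and depends only on $\xi_J$, where $J=\{j:\kappa_{*j}>\kappa_{*i}\}$.

**Step 3.** We prove $q_i=O(\delta)$ by induction in decreasing order of $\kappa_{*i}$. If $J$ is empty, then $q_i=0$. Otherwise the induction hypothesis gives $g_J\chi_0=M\xi_J\psi_0+O(\delta)$ for a square matrix $M$. Orthonormality gives $MM^\top=I+O(\delta)$.

Fix a smooth compactly supported function $F$ on $\mathbb R^J$. The map $(u,v)\mapsto uF(v/u)$ has bounded gradient on $(0,\infty)\times\mathbb R^J$, so it is Lipschitz. Consequently,

$$F(\xi_J)\psi_0=F(M^{-1}g_J)\chi_0+O(\delta).$$

Under the density $\chi_0^2$, the vector $g$ is standard normal. As $i\notin J$, the function $g_i\chi_0$ is orthogonal to $F(M^{-1}g_J)\chi_0$. In the same way, $\ell_i\psi_0$ is orthogonal to $F(\xi_J)\psi_0$. Hence $\int q_iF\psi_0^2=O(\delta)$. Finitely many such functionals separate the points of the space containing $q_i$, so $q_i=O(\delta)$.

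The matrix with rows $\ell_i$ is now within $O(\delta)$ of an orthogonal matrix. This proves (9).

**Step 4.** By (9), $(g-Q\xi)\chi_0=Q\xi\,(\psi_0-\chi_0)+O(\delta)$. Therefore

$$\int\frac{|g(\xi)-Q\xi|^2}{1+|\xi|^2}\,\chi_0^2\,d\xi\le C\delta^2.\tag{10}$$

After truncating $|g-Q\xi|$ at one, we may replace $\chi_0$ by $\psi_0$, again by (9). This bounds $[g-Q]_{0,K}$.

If $v=g(\xi)$ and $|v|\le K$, then $\min(|v-Q\xi|,1)^2\le C_K|v-Q\xi|^2/(1+|\xi|^2)$. This is clear for $|\xi|\le2K+1$, and otherwise $|v-Q\xi|\ge|\xi|/2$. Since $\chi_0^2\,d\xi=\psi_0(v)^2\,dv$, inequality (10) also bounds $[g^{-1}-Q^{-1}]_{0,K}$. Undoing the rescalings completes the proof. ∎

**Lemma 4.** *Let $\vartheta,\vartheta'$ range over a compact set of parameters (mean and covariance) of nondegenerate normal laws in a fixed dimension. Then*

$$|\vartheta-\vartheta'|\le C\sup_F|E_\vartheta F-E_{\vartheta'}F|,$$

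*where $F$ ranges over 1-Lipschitz functions with $|F|\le1$ supported in the unit ball.*

*Proof:* Otherwise there are pairs for which the supremum divided by $|\vartheta-\vartheta'|$ tends to zero. Along a subsequence, $(p_\vartheta-p_{\vartheta'})/|\vartheta-\vartheta'|$ converges uniformly on the ball. The limit is either a nonzero multiple of the difference of two distinct normal densities, or a normal density times a nonzero polynomial. It is real analytic and nonzero, yet integrates to zero against every $F$. This is impossible. ∎

**Lemma 5.** *Let $\xi\mapsto\xi+u(\xi)$ be a smooth orientation-preserving diffeomorphism. Suppose that $u$ and $Du$ grow at most polynomially and that $\log\det(I+Du)$ is bounded. Let $\mathbb Q$ be the law under which $\xi+u(\xi)$ is standard normal. Then, with expectation under $N(0,I)$,*

$$\mathrm{KL}(N(0,I)\|\mathbb Q)=E\Big[\tfrac12|u|^2+\mathrm{tr}\,Du-\log\det(I+Du)\Big].$$

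*If $|Du|\le1/2$ everywhere, this is at most $E[|u|^2+|Du|^2]$.*

*Proof:* The log-likelihood ratio is $\xi^\top u+\frac12|u|^2-\log\det(I+Du)$. Gaussian integration by parts gives $E\,\xi^\top u=E\,\mathrm{tr}\,Du$. The last claim follows from the power series of the logarithm. ∎

The final lemma builds competitors. We write $\mathrm{off}(M)$ for the off-diagonal part of $M$.

**Lemma 6.** *Assume (A1) and (A3). There is $\varepsilon_0>0$ with the following property. Let $A_k=I+E_k$ with $\sup_k|E_k|\le\varepsilon_0$, and suppose that*

$$\mathcal E=\sum_km_k|\Delta A_k|^2+\sum_k\sum_{t\in\mathcal T_k}\Big(\sum_{s,r}|A_k\Gamma_r(s,t)-\Gamma_r(s,t)A_k|^2+\sum_{s,s'}|\mathrm{off}(A_kD_t(s,s')A_k^\top)|^2\Big)$$

*is finite. Then there is a competitor with $h$ smooth, $|Dh-I|\le C\sup_k|E_k|$ and $\mathrm{KL}(\mathbb P\|\tilde{\mathbb P})\le C\mathcal E$. With $k=k(t)$, it satisfies*

$$\tilde z(s,t)-h(kb)-A_k(z(s,t)-kb)\to0\quad\text{in }L^2(\mathbb P).\tag{11}$$

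*Proof:* **Step 1.** Interpolate the matrices by $A(v)=A_1+\sum_{k\ge1}\zeta(v-k)\Delta A_k$. Choose a basis $b_1,\dots,b_P$ with sum $b$, let $b_j^*$ be the dual basis, and define

$$h(z)=\sum_j\int_0^{b_j^*(z)}A(v)b_j\,dv.\tag{12}$$

Then $Dh(z)=\sum_jA(b_j^*(z))\,b_jb_j^*$, so $|Dh-I|\le C\sup_k|E_k|$. For small $\varepsilon_0$, the map $h$ is thus a smooth diffeomorphism of $\mathbb R^P$.

Put $\varrho_k(w)=h(kb+w)-h(kb)-A_kw$. Since $b_j^*(kb)=k$,

$$|\varrho_k(w)|+|D\varrho_k(w)|\le C(1+|w|)\sum_{l:\,|l-k|\le C|w|+1}|\Delta A_l|.$$

Let $w$ be Gaussian, possibly constant, with bounded mean and covariance. The Cauchy–Schwarz inequality and Gaussian tail bounds give

$$E\big[|\varrho_k(w)|^2+|D\varrho_k(w)|^2\big]\le C\eta_k^2,\qquad\eta_k^2=\sum_le^{-c(l-k)^2}|\Delta A_l|^2.\tag{13}$$

By (A3), $m_k\le C^{|k-l|}m_l$. Hence $\sum_km_k\eta_k^2\le C\mathcal E$. In particular $\eta_k\to0$, which proves (11).

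**Step 2.** Define a regular model by

$$\tilde f=f\circ h^{-1},\qquad\tilde\mu=h(\mu),\qquad\tilde\gamma=\gamma,\qquad\tilde\Omega_{\ell,t}=\sum_i(A_{k(t)})_{\ell i}^2\,\Omega_{i,t}.$$

For $t\in\mathcal T_k$, its innovations computed from the data are $\tilde\omega(s,t)=A_k\omega(s,t)+r(s,t)$. The remainder $r(s,t)$ is the sum of the terms $(A_k\Gamma_j-\Gamma_jA_k)y(s,t-j)$, $1\le j\le R$, and of bounded multiples of

$$\varrho_k(z(s,t')-kb)-\varrho_k(\mu(s,t')-kb),\qquad\max(1,t-R)\le t'\le t.$$

By (A3) and Lemma 1, (13) applies to all these arguments. With the past fixed, the derivative of $r(s,t)$ in $\omega(s,t)$ is $D\varrho_k(z(s,t)-kb)$, whose norm is at most $C\varepsilon_0$.

Stack the sites. Let $\Sigma$ be the covariance of $(A_k\omega(s,t))_s$, and let $\tilde\Sigma$ be the innovation covariance of the new model. Then $\Sigma-\tilde\Sigma$ consists of the off-diagonal parts appearing in $\mathcal E$, and its norm is at most $C\varepsilon_0$.

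Under $\mathbb P$, the vector $\xi=\Sigma^{-1/2}(A_k\omega(s,t))_s$ is standard normal given the past. Under $\tilde{\mathbb P}$, the same is true of

$$\tilde\Sigma^{-1/2}\tilde\omega=\xi+u,\qquad u=(\tilde\Sigma^{-1/2}\Sigma^{1/2}-I)\xi+\tilde\Sigma^{-1/2}r.$$

We have $|\tilde\Sigma^{-1/2}\Sigma^{1/2}-I|\le C|\Sigma-\tilde\Sigma|$, so $|Du|\le1/2$ for small $\varepsilon_0$. By Lemma 5, the expected conditional divergence at time $t$ is at most

$$C\Big(\eta_k^2+|\Sigma-\tilde\Sigma|^2+\sum_{s,j}|A_k\Gamma_j(s,t)-\Gamma_j(s,t)A_k|^2\Big).$$

Summing over $t$ by the chain rule gives $\mathrm{KL}(\mathbb P\|\tilde{\mathbb P})\le C\mathcal E$. Thus $\mathbb P\ll\tilde{\mathbb P}$, and the new model is a competitor. ∎

## B Proofs

### B.1 Proof of Theorem 1

By adding zero coefficients, give both models the same order $R\ge1$. Let $\delta_t$ be as in Lemma 2, and call $\mathcal S\times\{t-R,\dots,t\}$ the block at time $t$. It suffices to consider large $t$ and $k$.

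**Step 1.** Take $p,p'$ from (A2). Apply Lemma 3 to $g(\xi)=h(\mu(p)+\xi)-\tilde\mu(p)$ and the corresponding map at $p'$. Its remaining hypotheses follow from Lemma 1. We obtain an affine map $L_t(z)=\tilde\mu(p)+B_t(z-\mu(p))$, with $B_t$ and $B_t^{-1}$ bounded, such that

$$[h-L_t]_{\mu(p),K}+[h^{-1}-L_t^{-1}]_{\tilde\mu(p),K}\le C_K\delta_t.\tag{14}$$

For each point $q$ of the block, $z(q)-\mu(p)$ has bounded mean, covariance and density. Since $\delta_t\to0$, (14) implies

$$h(z(q))-L_t(z(q))\to0\quad\text{in }\mathbb P\text{-probability}.\tag{15}$$

In particular, $h(z(q))-\tilde\mu(p)$ is tight. Its law is within total variation $\delta_t$ of a normal law with mean $\tilde\mu(q)-\tilde\mu(p)$, so these means are bounded.

**Step 2.** For $q$ in the block, put $U_q=h(z(q))-\tilde\mu(p)$ and $V_q=L_t(z(q))-\tilde\mu(p)$. For $F$ as in Lemma 4,

$$|F(U)-F(V)|\le2\sum_q\min(|U_q-V_q|,1)\big(\mathbf 1\{|V_q|\le1\}+\mathbf 1\{|U_q|\le1\}\big).$$

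The terms with the first indicator have expectation $O(\delta_t)$, by the bound on $h$ in (14) and Cauchy–Schwarz. For the other terms, replacing $\mathbb P$ by $\tilde{\mathbb P}$ costs $O(\delta_t)$. The bound on $h^{-1}$ then applies, because $U_q-V_q=B_t(L_t^{-1}-h^{-1})(\tilde z(q))$.

Hence $|EF(V)-\tilde EF(U)|\le C\delta_t$. The law of $V$ under $\mathbb P$ and that of $U$ under $\tilde{\mathbb P}$ are normal, with parameters in a fixed compact set. By Lemma 4, their covariances differ by $O(\delta_t)$.

Now regress the last time slice on the preceding $R$ slices. The coefficients and the residual covariance are Lipschitz functions of the block covariance on this set. Therefore

$$B_t\Gamma_r(s,t)B_t^{-1}=\tilde\Gamma_r(s,t)+O(\delta_t),\qquad B_tD_t(s,s')B_t^\top=\tilde D_t(s,s')+O(\delta_t).\tag{16}$$

**Step 3.** Every affine map $L$ satisfies

$$\min(|DL|+|L(v)|,1)\le C[L]_{v,1}.\tag{17}$$

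When $|DL|+|L(v)|\le1$, this is equivalence of norms. The other case follows by scaling $L$ down.

For $t,t'\in\mathcal T_k\cup\mathcal T_{k+1}$, the centres $\mu(p)$ in (14) are within a bounded distance of $kb$. Thus (14) and (17) give

$$|B_t-B_{t'}|+|L_t(kb)-L_{t'}(kb)|\le C(\delta_t+\delta_{t'}).\tag{18}$$

Choose $t_k\in\mathcal T_k$ minimizing $\delta_t$, and write $L_{t_k}(z)=A_kz+a_k$. Then $\sum_km_k\delta_{t_k}^2\le\sum_t\delta_t^2<\infty$. With (18) and $m_{k+1}\asymp m_k$, this proves (5). The convergence in probability follows from (15) and (18).

**Step 4.** For $t\in\mathcal T_k\cup\mathcal T_{k+1}$, (16) holds with $A_k$ in place of $B_t$ and with error $O(\epsilon)$, where $\epsilon=\delta_t+\delta_{t_k}$. Fix $\ell$, and put $u_i=(A_k)_{\ell i}$ and $v_i=(A_k^{-1})_{i\ell}$. Comparing entries in

$$A_k\Gamma_r\approx\tilde\Gamma_rA_k,\qquad\Gamma_rA_k^{-1}\approx A_k^{-1}\tilde\Gamma_r,\qquad A_kD_t\approx\tilde D_tA_k^{-\top}$$

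shows that, for every $i$, the quantities

$$u_i(\gamma_{i,r}-\tilde\gamma_{\ell,r}),\qquad v_i(\gamma_{i,r}-\tilde\gamma_{\ell,r}),\qquad u_i\Omega_{i,t}-v_i\tilde\Omega_{\ell,t}$$

are $O(\epsilon)$. Eliminating the parameters of the competitor gives

$$u_iv_j(\gamma_{i,r}-\gamma_{j,r})=O(\epsilon),\qquad u_iv_j\Omega_{i,t}-u_jv_i\Omega_{j,t}=O(\epsilon).$$

If $u_iv_j\neq0$, use $c=u_jv_i/(u_iv_j)$ in (4). In all cases,

$$G_k^{ij}(u_iv_j)^2\le C\sum_{t\in\mathcal T_k\cup\mathcal T_{k+1}}(\delta_t^2+\delta_{t_k}^2).$$

The right side is summable in $k$, which proves (6). ∎

### B.2 Proof of Proposition 1

The derivation of (14) does not use (A3). If $\mu$ is bounded, it gives $[h-L_t]_{0,K}\to0$ for every $K$. By (17), the maps $L_t$ converge to an affine map. This map equals $h$ almost everywhere, and hence everywhere by continuity. ∎

### B.3 Proof of Theorem 2

**Step 1: sufficiency in (i).** Take $A_k,a_k$ from Theorem 1, and put $w_k=(A_k)_{\ell i}(A_k^{-1})_{j\ell}$ for $i\ne j$. By (5), (6) and the boundedness of $A_k^{\pm1}$,

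$$\sum_k\big(m_k(\Delta w_k)^2+G_k^{ij}w_k^2\big)<\infty.$$

The first part of (7) gives $\liminf|w_k|=0$. Suppose that $|w_k|>2\epsilon>0$ for infinitely many $k$. For each such $k$, let $l\ge k$ be the first index with $|w_{l+1}|<\epsilon$. Then $|w_q|\ge\epsilon$ for $k\le q\le l$, and $|w_{l+1}-w_k|\ge\epsilon$. By Cauchy–Schwarz,

$$\epsilon^2W^{ij}(k,l)\le\sum_{q=k}^l\big(G_q^{ij}w_q^2+m_q(\Delta w_q)^2\big)\to0.$$

This contradicts (7), so $w_k\to0$.

Let $A$ be a limit point of $(A_k)$. For each $\ell$, choose $j$ with $(A^{-1})_{j\ell}\ne0$. Then $A_{\ell i}=0$ for all $i\neq j$. Thus $A$ is a signed permutation matrix times a positive diagonal matrix. The limit set is connected, because $(A_k)$ is bounded and $\Delta A_k\to0$. The signed permutation is therefore the same for all limit points, and $A_k=\Pi\Lambda_k+o(1)$. Since $z(s,t)-k(t)b$ is tight, (3) holds with $d_t=a_k+k(A_k-\Pi\Lambda_k)b$, where $k=k(t)$.

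**Step 2: sufficiency in (ii) and (iii).** If $\sum1/m_k<\infty$, then (5) and Cauchy–Schwarz give $\sum|\Delta A_k|<\infty$. So $A_k$ converges to some $\Pi\Lambda$, and Step 1 applies with constant $\Lambda$.

If $\sum k^2/m_k<\infty$, the same argument gives $\sum k|\Delta A_k|<\infty$ and then $\sum|\Delta a_k|<\infty$. Hence $a_k\to d$, and

$$k|A_k-\Pi\Lambda|\le\sum_{l\ge k}l|\Delta A_l|\to0.$$

Thus (3) holds with constant $\Lambda$ and $d$.

**Step 3: necessity in (i).** If both (3) and (11) hold, then

$$A_{k(t)}-\Pi\Lambda_t\to0,\tag{19}$$

because $z(s,t)$ is Gaussian with covariance bounded below.

Suppose that (7) fails for $(i,j)$, and drop these superscripts. We construct numbers $\theta_k\in[0,1]$ that do not tend to zero and satisfy

$$\sum_k\big(m_k(\Delta\theta_k)^2+G_k\theta_k^2\big)<\infty.\tag{20}$$

If $\sum G_k<\infty$, take $\theta_k=1$. Otherwise choose disjoint, nonadjacent intervals $[k_\nu,l_\nu]$, $\nu\ge1$, with $W(k_\nu,l_\nu)\le2^{-\nu-2}$. For $k_\nu\le k\le l_\nu+1$, put

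$$X_k=\sum_{k_\nu\le q<k}\frac1{m_q},\qquad X=X_{l_\nu+1},\qquad\theta_k=\frac{\min(X_k,X-X_k)}{X},\tag{21}$$

and put $\theta_k=0$ elsewhere. Since $|\Delta\theta_k|\le1/(m_kX)$, this interval contributes at most $W(k_\nu,l_\nu)$ to (20). Since $X\ge8$ and $m_k\ge1$, some $\theta_k$ in it is at least $1/4$.

Let $c_k$ be the minimizer in (4). These numbers are bounded by regularity. The segment $\mathcal T_{k+1}$ occurs in both $G_k$ and $G_{k+1}$, so

$$m_{k+1}(\Delta c_k)^2\le C(G_k+G_{k+1}).$$

Take $E_k=\varepsilon\theta_k(c_ke_ie_j^\top-e_je_i^\top)$. Then

$$|\Delta A_k|\le C\varepsilon\big(|\Delta\theta_k|+\min(\theta_k,\theta_{k+1})|\Delta c_k|\big),\qquad|A_k\Gamma_r-\Gamma_rA_k|\le C\varepsilon\theta_k|\gamma_{i,r}-\gamma_{j,r}|.$$

The only nonzero off-diagonal entries of $A_kD_t(s,s')A_k^\top$ equal $\varepsilon\theta_k(c_k\Omega_{j,t}-\Omega_{i,t})(s,s')$. By (20), $\mathcal E\le C\varepsilon^2$, and Lemma 6 gives a competitor for small $\varepsilon$. Row $j$ of $A_k$ contains the entries $1$ and $-\varepsilon\theta_k$, so (19) is impossible.

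**Step 4: necessity in (ii).** Condition (7) is necessary by Step 3. If $\sum1/m_k=\infty$, use (21) on intervals with $X\ge2^{\nu+2}$, and take $E_k=\varepsilon\theta_kI$. The commutators and off-diagonal terms vanish, so $\mathcal E\le C\varepsilon^2$. As $A_k$ does not converge, (19) cannot hold with constant $\Lambda$.

**Step 5: necessity in (iii).** By Step 4, only the case $\sum1/m_k<\infty$ and $\sum k^2/m_k=\infty$ remains. Put $V_k=\sum_{l\le k}l^2/m_l$ and $u_k=k/(m_kV_k)$. The Abel–Dini theorem gives

$$\sum_km_ku_k^2=\sum_k\frac{V_k-V_{k-1}}{V_k^2}<\infty,\qquad\sum_kku_k=\sum_k\frac{V_k-V_{k-1}}{V_k}=\infty.$$

By Cauchy–Schwarz, $\theta_k=\sum_{l\ge k}u_l$ is finite. It decreases to zero, and $\sum_k\theta_k=\infty$.

Take $E_k=\varepsilon\theta_kI$, so that $\mathcal E\le C\varepsilon^2$. If (3) held with constant $\Lambda$ and $d$, then (19) would force $\Pi\Lambda=I$, and (11) would give $h(kb)-kb\to d$. But (12) gives

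$$|h(kb)-kb|\ge\varepsilon|b|\sum_{l\le k}\theta_l\to\infty.$$

Steps 3–5 do not use (A2), and $\varepsilon$ can be arbitrarily small. This proves the last claims of the theorem. ∎

### B.4 Proof of Proposition 2

Let the laws be $\mathbb P_j$, with weights $w_j$, and put $\mathbb M=\sum_jw_j\mathbb P_j$. By martingale convergence, the posterior probabilities converge $\mathbb M$-almost surely to $\pi(j)=w_j\,d\mathbb P_j/d\mathbb M$. These limits sum to one, so the convergence holds in $\ell^1$ by Scheffé's lemma. The posterior mode $\hat M_T$ therefore eventually lies in the finite set $\{j:\pi(j)\ge\frac12\max\pi\}$.

Since $\mathbb P\ll\mathbb M$, all this holds $\mathbb P$-almost surely. If $\mathbb P_j$ is singular with respect to $\mathbb P$, then $\pi(j)=0$ holds $\mathbb P$-almost surely. So the finite set contains only competitors. ∎

### B.5 Proof of Proposition 3

**Step 1.** If $\tilde{\mathbb P}=\mathbb P$, then $\delta_t=0$. By (14), $h$ is affine, and by (16) its linear part conjugates $\Gamma(t)=\mathrm{diag}_i\,\gamma_i(t)$ to a diagonal matrix. The entries of $\Gamma(t)$ are distinct when $\sin\phi(t)\ne0$, so this linear part has the form $\Pi\Lambda$.

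**Step 2.** For two sources that do not form a pair $(2l-1,2l)$, we have $G_k\ge c$, and (7) holds. For a pair,

$$G_k=4na^2\sum_{t\in\mathcal T_k}\sin^2\phi(t).$$

Let the segments $k,\dots,l$ cover the times $T,\dots,T+L-1$. Since $m_{k(t)}\asymp t^{1-\alpha}$,

$$\sum_{q=k}^l\frac1{m_q}\asymp\sum_{t=T}^{T+L-1}t^{2\alpha-2}\le LT^{2\alpha-2}.\tag{22}$$

Suppose that $L'=\lfloor\min(L,T^{1-\beta})\rfloor\ge8$. The first $L'$ phases $\phi(t)$ lie in an interval of length at most one and are at least $T^{\beta-1}/2$ apart. At least a quarter of them are therefore at distance $L'T^{\beta-1}/8$ or more from $\pi\mathbb Z$. Hence

$$\sum_{q=k}^lG_q\ge c\min(L^3T^{2\beta-2},\,T^{1-\beta}).\tag{23}$$

In particular, $\sum_kG_k=\infty$. If $W(k,l)$ is small enough, (22) forces $L\ge8T^{2-2\alpha}$. For large $T$, the right side of (23) is then at least $c\min(T^{4+2\beta-6\alpha},T^{1-\beta})$. This is bounded below when $\alpha\le(2+\beta)/3$, so (7) holds in that range.

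**Step 3.** If $\alpha>(2+\beta)/3$, choose $\lambda$ with

$$2-2\alpha<\lambda<\tfrac23(1-\beta).\tag{24}$$

Let $T$ be a large real zero of $\sin\phi$, and take the segments meeting $[T,T+T^\lambda]$. They contain only times within $O(T^\lambda)$ of $T$, where $|\sin\phi|\le CT^{\lambda+\beta-1}$. With the first relation in (22), this gives

$$W\le C\big(T^{3\lambda+2\beta-2}+T^{2-2\alpha-\lambda}\big)\to0.$$

Thus (7) fails. Theorem 2(i) completes the proof. ∎

### B.6 Proof of Theorem 3

**Step 1: the mixing functions.** Take $\lambda$ as in (24), and choose

$$\kappa=\min(\beta,\ 1-\lambda,\ \lambda+2\alpha-2,\ 2-2\beta-3\lambda)>0,\qquad N>1/\kappa.$$

For $j\ge j_0$, let $T_j$ be the first zero of $\sin\phi$ in $[j^N,\infty)$. Zeros near $T$ are $O(T^{1-\beta})$ apart, so $T_j\sim j^N$ and $T_{j+1}-T_j\asymp T_j^{1-1/N}$.

Put $v_j=T_j^\alpha$ and $K_j=T_j^{\lambda+\alpha-1}$. Then $K_j\to\infty$ and $K_j=o(v_{j+1}-v_j)$. For large $j_0$, the intervals $I_j=[v_j-K_j,v_j+2K_j]$ are disjoint. There are $O(T_j^\lambda)$ times with $t^\alpha\in I_j$, all within $O(T_j^\lambda)$ of $T_j$.

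Let $Q(\theta)$ rotate each of the $p$ coordinate pairs by the angle $\theta$ and fix the last coordinate. For a sequence $\iota_j\in\{0,1\}$, define

$$\theta(v)=\pi\sum_{j\ge j_0}\iota_j\,\zeta\Big(\frac{v-v_j}{K_j}\Big),\qquad f(z)=Q(\theta(z_P))\,z.$$

This is a smooth diffeomorphism with $\det Df=1$ and inverse $x\mapsto Q(-\theta(x_P))x$.

**Step 2: the divergence.** Write $Q_{s,t}=Q(\theta(z_P(s,t)))$ and $\bar Q=Q(\theta(t^\alpha))$. Let $\tilde\omega$ be the innovations computed from the data as if the mixing function were the identity. Since the rotations fix $\mu$, we have $\bar Q^\top\tilde\omega(s,t)=\omega(s,t)+r(s,t)$, where, with $\Gamma=\Gamma(t)$,

$$r(s,t)=(\bar Q^\top Q_{s,t}-I)y(s,t)+\big(\Gamma-\bar Q^\top\Gamma\bar Q+\bar Q^\top\Gamma(\bar Q-Q_{s,t-1})\big)y(s,t-1).$$

The rotation $\bar Q$ preserves the innovation law $N(0,\Omega\otimes I)$. Given the past, the Jacobian of $\omega\mapsto\omega+r$ is block diagonal, with blocks $\bar Q^\top Df(z(s,t))$. Each block has determinant one and trace $\mathrm{tr}(\bar Q^\top Q_{s,t})\le P$. Whitening does not change the trace or determinant of this Jacobian. Lemma 5 and the chain rule thus give

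$$\mathrm{KL}(\mathbb P_f\|\mathbb P_{\mathrm{id}})\le C\sum_{s,t}E|r(s,t)|^2.$$

The matrix $\Gamma-\bar Q^\top\Gamma\bar Q$ vanishes unless $t^\alpha\in I_j$ for some $j$. In that case its norm is at most $C|\sin\phi(t)|\le CT_j^{\lambda+\beta-1}$. These terms contribute at most $C\sum_jT_j^{3\lambda+2\beta-2}$.

For the other terms, write $z_P(s,t')=t^\alpha+Y$, where $t'\in\{t-1,t\}$ and $Y$ is Gaussian with bounded mean and variance. Put $M_t=\max(t,T_{j_0})^{(\lambda+\alpha-1)/2}$. Suppose that $|Y|\le M_t$ and that the interval between $t^\alpha$ and $t^\alpha+Y$ meets $[v_j,v_j+K_j]$. For large $j_0$, we then have $t\asymp T_j$ and $M_t\le K_j/2$. The whole interval lies in $I_j$, and

$$|Q_{s,t'}-\bar Q|\le C|Y|/K_j.$$

If the interval meets no $[v_j,v_j+K_j]$, then $Q_{s,t'}=\bar Q$. The events $|Y|\le M_t$ therefore contribute at most $C\sum_jT_j^\lambda/K_j^2=C\sum_jT_j^{2-2\alpha-\lambda}$. Their complements contribute at most $C\sum_te^{-cM_t^2}$. Altogether, for every sequence $\iota$,

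$$\mathrm{KL}(\mathbb P_f\|\mathbb P_{\mathrm{id}})\le C\sum_{j\ge j_0}j^{-N\kappa}+C\sum_te^{-cM_t^2}.$$

This tends to zero as $j_0\to\infty$. Fixing $j_0$ large proves (i) and gives $\mathbb P_f\ll\mathbb P_{\mathrm{id}}$.

**Step 3: the correlations.** Draw $x$ from $\mathbb P_{\mathrm{id}}$ and, independently, let the $\iota_j$ be independent fair bits. Put $z=f^{-1}(x)$. The signs $\sigma_j=(-1)^{\iota_{j_0}+\dots+\iota_j}$ are independent and uniform. Almost surely $|x(s,t)-\mu(s,t)|=O(\sqrt{\log t})$. Fix such an $x$ and an index $i<P$.

Let $J_j$ be the set of times for which $t^\alpha$ lies between $I_j$ and $I_{j+1}$. For all large $j$, we have $z_i=\sigma_jx_i$ on $J_j$. Up to time $T$ there are $O(T^{\lambda+1/N})$ other times, and at them $|z_i|=O(\sqrt{\log T})$. As vectors in $\mathbb R^{nT}$,

$$z_i=\sum_j\sigma_j\,x_i\mathbf 1_{J_j}+o(\sqrt T).$$

Let $u_T$ be one estimated component, centred and scaled to unit length, or zero if it is constant. It depends on $x$ but not on the signs. Since the sets $J_j$ are disjoint,

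$$\sum_j\langle u_T,x_i\mathbf 1_{J_j}\rangle^2\le\max_j|x_i\mathbf 1_{J_j}|^2=O(T^{1-1/N}\log T).$$

By Hoeffding's inequality, for each $\eta>0$,

$$\Pr\Big(\Big|\sum_j\sigma_j\langle u_T,x_i\mathbf 1_{J_j}\rangle\Big|>\eta\sqrt T\ \Big|\ x\Big)\le2\exp\big(-c\eta^2T^{1/N}/\log T\big),$$

where $c$ may depend on $x$. The Borel–Cantelli lemma gives $\langle u_T,z_i\rangle=o(\sqrt T)$ almost surely.

By Fubini's theorem, there is one sequence $\iota$ for which this holds for $\mathbb P_{\mathrm{id}}$-almost every $x$, for all estimated components and all $i<P$. By absolute continuity, it also holds $\mathbb P_f$-almost surely.

Under $\mathbb P_f$, the field $z_i$ is Gaussian with covariance bounded below, by Lemma 1. Its centred sum of squares stochastically dominates $c\chi^2_{nT-1}$. By Borel–Cantelli, this sum is almost surely at least $cT$ for large $T$. All sample correlations with $z_1,\dots,z_{P-1}$ therefore tend to zero. The last source contributes at most $1/P$ to $\mathrm{MCC}_T$, which proves (ii). ∎
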